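# A SHARP RANK-FREE BOUND ON THE NUMBER OF NEWTON SYSTEMS FOR DETERMINISTIC WARM STARTS IN SEMIDEFINITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

A centered but infeasible primal-dual pair is given at Riemannian distance $D$ from the center, with the same barrier parameter, of a strictly feasible symmetric cone problem. We show that full Nesterov–Todd steps restore feasibility and approximate centrality after $O(\exp(D/4))$ Newton systems, whatever the cone and its rank. For semidefinite cones of order at least $\exp(D/2)$, this bound is optimal among deterministic methods that access the constraints only through Newton systems with positive definite scalings, each right-hand side being counted. The lower bound holds even if the center differs from the start by a matrix of rank two and only a feasible point is requested.

**Keywords:** infeasible interior-point methods, warm start, symmetric cone optimization, Riemannian distance, lower complexity bound

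**Classification:** 90C51, 90C22, 90C60

## 1. INTRODUCTION

Primal-dual interior-point methods for symmetric cone optimization (SCO) go back to Nesterov and Todd [13]. Faybusovich [5] and Schmieta and Alizadeh [17] developed their Jordan-algebraic form. Roos [16] designed an infeasible interior-point method (IIPM) that alternates full feasibility steps with full centering steps, and Gu et al. [6] carried it over to SCO with Nesterov–Todd (NT) steps. Kheirfam and Mahdavi-Amiri [9] defined the feasibility step by the scaled equation $d_x+d_s=0$, as Mansouri and Roos [10] had done for linear optimization. They obtained the same order of complexity as [6], which is linear in the rank $r$ of the cone.

The direction of [9] changes the residuals and, to first order, leaves the complementarity unchanged. It is therefore the natural step for a warm start, where the data have changed and feasibility must be regained at the current barrier parameter. Yildirim and Todd [18] and Yildirim and Wright [19] studied the perturbations that one step of this kind can absorb. Warm starts for second-order cones were considered recently in [7]. Our subject is the cost of larger perturbations.

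There is a natural benchmark for this cost. Nesterov and Todd [14] showed that the least number of short steps between two interior points is essentially their distance in the Riemannian metric of the barrier. They also showed that the feasible primal-dual central path is within a factor $\sqrt2$ of a geodesic. Nesterov and Nemirovski [12] studied the corresponding question for primal paths, and Permenter [15] built an algorithm for SCO from geodesic updates. If the new center lies at distance $D$ from the start, then $O(1+D)$ short steps lead to it. One would like an IIPM to find such steps, or at least to need only polynomially many in $D$ and $\log r$.

We show that this is impossible for deterministic methods based on Newton systems, and we determine the true dependence on $D$.

- Over every symmetric cone, the feasibility steps of [9], each followed by one centering step, reach a small neighborhood of the new center after $O(\exp(D/4))$ NT systems (Theorem 3.4). The rank does not enter, and $D$ need not be known. The primal and dual residuals are reduced at different rates.
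- For semidefinite optimization (SDO) of order $r\ge\exp(D/2)$, every deterministic method that learns about the constraints only from Newton systems needs $\Omega(\exp(D/4))$ of them in the worst case (Theorems 4.3 and 4.5). The positive definite scalings, right-hand sides, step lengths and neighborhoods are arbitrary.

In the hard problems the data change by a matrix of rank one, and only two eigenvalues of the center move. In particular, order $\sqrt r$ systems can be necessary to find any feasible point although the center is at distance $2\log(1+r)$. We work in exact real arithmetic and count every right-hand side. The lower bound does not cover randomized methods, or methods that use the constraint matrix or its projection matrix explicitly, such as [8].

The result closest to our upper bound is that of Dvurechensky and Nesterov [3]. They minimize a self-concordant function by path following in a number of steps that is, up to logarithms, the square root of the initial objective gap. That corresponds to a start which is feasible on one side. The divergence $h$ used below, and the orthogonality argument that compares it with a Newton direction, come from Permenter [15]. Lower bounds such as [1, 2] concern methods that stay near a central path. Ours uses a resisting oracle in the tradition of Nemirovsky [11], followed by a fixed-point argument that fits all the answers with a rank-two change of the center.

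Section 2 states the problem, the model of computation and the algorithm. Section 3 analyzes the feasibility step and derives the upper bound. Section 4 proves the lower bound, and Section 5 concludes.

## 2. PRELIMINARIES

### 2.1. Euclidean Jordan algebra

Let $V$ be a Euclidean Jordan algebra of rank $r$ with identity $e$, cone of squares $\mathcal K$, inner product $\langle x,s\rangle=\operatorname{tr}(x\circ s)$ and norm $\|\cdot\|_F$. Functions of an element are defined through its spectral decomposition. We use the following standard facts [4]. For $u,x\in\operatorname{int}\mathcal K$, the quadratic representation $P(u)$ is self-adjoint and positive definite, maps $\operatorname{int}\mathcal K$ onto itself, and satisfies

$$P(u)^{1/2}=P(u^{1/2}),\qquad (P(u)x)^{-1}=P(u)^{-1}x^{-1}.$$

The gradient of $\log\det x$ is $x^{-1}$, and the derivative of $x^{-1}$ is $-P(x)^{-1}$.

The local norm $\|\dot x\|_x=\langle\dot x,P(x)^{-1}\dot x\rangle^{1/2}$ defines a Riemannian metric on $\operatorname{int}\mathcal K$. This metric is invariant under the maps $P(u)$, and its distance function is [14, 15]

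$$\operatorname{dist}(u,x)=\big\|\log\big(P(u)^{-1/2}x\big)\big\|_F .$$

The NT scaling point of $x,s\in\operatorname{int}\mathcal K$ is the unique $w\in\operatorname{int}\mathcal K$ with $P(w)s=x$. The barrier parameter will be normalized to one, so the scaled vector and the proximity measure are

$$v=P(w)^{-1/2}x=P(w)^{1/2}s,\qquad \delta(x,s)=\tfrac12\|v^{-1}-v\|_F .$$

**Lemma 2.1.** (Lemmas 2.5, 2.6 and 2.8 in [9]; see also [17]) Let $u,p,q\in\operatorname{int}\mathcal K$, and let $v$ be the scaled vector of the pair $(P(u)^{1/2}p,\;P(u)^{-1/2}q)$. Then $\|v^2-e\|_F\le\|p\circ q-e\|_F$.

### 2.2. Problem background

We consider the pair of problems

$$\min\{\langle c,x\rangle:\ Ax=b,\ x\in\mathcal K\},\tag{SP}$$

$$\max\{b^Ty:\ A^Ty+s=c,\ s\in\mathcal K\},\tag{SD}$$

where $A$ has $m$ linearly independent rows. Put $\mathcal L=\ker A$ and write $b=A\bar x$ with $\bar x\in V$. The linear constraints then read $x\in\bar x+\mathcal L$ and $s\in c+\mathcal L^\perp$. If both problems are strictly feasible, then for each $\mu>0$ there is a unique strictly feasible pair $(\hat x,\hat s)$ with $\hat s=\mu\hat x^{-1}$. It is called the $\mu$-center.

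A *warm start* is a pair $(x^0,s^0)$ with $x^0\in\operatorname{int}\mathcal K$ and $s^0=\mu(x^0)^{-1}$. It need not satisfy any linear constraint. The $\mu$-center for earlier data is the typical example. Its primal-dual distance from the new center is

$$D=\big(\operatorname{dist}(x^0,\hat x)^2+\operatorname{dist}(s^0,\hat s)^2\big)^{1/2}.$$

The substitution $x\mapsto P(x^0)^{-1/2}x$, $s\mapsto\mu^{-1}P(x^0)^{1/2}s$ preserves $D$ and the form of the problems. Hence we assume from now on that

$$x^0=s^0=e,\qquad \mu=1,\qquad D=\sqrt2\,\|\log\hat x\|_F .$$

The *recentering problem* is to find a strictly feasible pair with $\delta(x,s)\le\frac1{16}$. We also use the nonnegative quantities

$$\Psi(x)=\operatorname{tr}(x)-r-\log\det x,\qquad h=\Psi(\hat x)+\Psi(\hat s)=\operatorname{tr}(\hat x+\hat x^{-1}-2e).$$

**Definition 2.2.** A *Newton system* is a pair $(H,g)$, where $g\in V$ and $H:V\to V$ is linear, not necessarily self-adjoint, with $\langle u,Hu\rangle>0$ for $u\neq0$. Its *answer* is the unique solution of

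$$p\in\mathcal L,\qquad q\in\mathcal L^\perp,\qquad Hp+q=g.\tag{1}$$

A *deterministic Newton-system method* is given $\mathcal K,\bar x,c$ and $m$, but not $\mathcal L$. It chooses each system, and finally its output, as an arbitrary function of these inputs and the earlier answers.

The answer exists and is unique because the compression of $H$ to $\mathcal L$ is invertible. The definition includes the NT scaling $H=P(w)^{-1}$, the Hessian of any nondegenerate barrier, and orthogonal projections. A system with residual terms, $\Delta x\in u+\mathcal L$ and $\Delta s\in u'+\mathcal L^\perp$ with known $u,u'$, reduces to (1) by a shift.

Let $r_p^0=b-Ae$ and $r_d^0=c-e$. Fix $\rho>0$, and for $t\in[0,1]$ define

$$\ell(t)=1-t+\rho t,\qquad \nu_p(t)=1-t,\qquad \nu_d(t)=\frac{1-t}{\ell(t)} .$$

The perturbed problems with parameter $t$ have the constraints

$$b-Ax=\nu_p(t)r_p^0,\qquad c-A^Ty-s=\nu_d(t)r_d^0,\qquad x,s\in\mathcal K.\tag{2}$$

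For $\rho=1$ the two residuals decrease at the same rate, as in [6, 9, 16].

Given a strictly feasible point of (2), write $d_x=P(w)^{-1/2}\Delta x$ and $d_s=P(w)^{1/2}\Delta s$. The *feasibility step* from $t$ to $t^+$ solves

$$\begin{aligned}A\Delta x&=(\nu_p(t)-\nu_p(t^+))\,r_p^0,\\ A^T\Delta y+\Delta s&=(\nu_d(t)-\nu_d(t^+))\,r_d^0,\\ d_x+d_s&=0.\end{aligned}\tag{3}$$

By linearity, two Newton systems with $H=P(w)^{-1}$ give this step for all $t^+$ at once. The *centering step* is one more system with the NT scaling, namely $\Delta x\in\mathcal L$, $\Delta s\in\mathcal L^\perp$, $d_x+d_s=v^{-1}-v$.

**Lemma 2.3.** ([6]; Lemma 2.11 in [9]) If a strictly feasible pair has proximity $\delta\le1/\sqrt2$, then the full centering step gives a strictly feasible pair with proximity at most $\delta^2$.

---

**Algorithm 1:** Recentering by full NT steps

**Input:** rate parameter $\rho>0$.

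1. Set $(x,y,s):=(e,0,e)$ and $t:=0$.
2. Let $t^+$ be the largest number in $[t,1]$ for which the solution of (3) has $\|d_x\|_F\le\frac13$.
3. Take the full feasibility step (3) and set $t:=t^+$.
4. Take one full centering step.
5. If $t<1$, go to 2. Otherwise return $(x,y,s)$.

---

## 3. ANALYSIS OF THE FEASIBILITY STEP

In this section (SP) and (SD) are strictly feasible. The linear constraints in (2) are equivalent to

$$x\in(1-t)e+t\hat x+\mathcal L,\qquad \ell(t)s\in(1-t)e+\rho t\hat s+\mathcal L^\perp.\tag{4}$$

Thus the perturbed problems are strictly feasible for all $t\in[0,1]$. Denote their center by $(x(t),x(t)^{-1})$. By the implicit function theorem, $x(t)$ is a smooth curve from $e$ to $\hat x$.

### 3.1. Effect of the feasibility step

Suppose that $\delta(x,s)\le\frac1{16}$, that is, $\|v-v^{-1}\|_F\le\frac18$. Every eigenvalue $\lambda$ of $v$ is then at most $\frac{16}{15}$. Since $|\lambda-1|=\frac{\lambda}{1+\lambda}|\lambda-\lambda^{-1}|$ and $|\lambda^2-1|=\lambda|\lambda-\lambda^{-1}|$, we get

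$$\|v-e\|_F\le\tfrac1{15},\qquad \lambda_{\min}(v)\ge\tfrac{14}{15},\qquad \|v^2-e\|_F\le\tfrac2{15}.\tag{5}$$

**Lemma 3.1.** After each iteration of Algorithm 1, the iterate is strictly feasible for (2) and satisfies $\delta(x,s)\le\frac1{16}$.

*Proof.* Both properties hold initially. Assume them at the start of an iteration, and write $d=d_x=-d_s$. The feasibility step gives the pair

$$\big(P(w)^{1/2}(v+d),\ P(w)^{-1/2}(v-d)\big).$$

It satisfies the linear constraints for $t^+$, and it is interior because $\lambda_{\min}(v)>\|d\|_F$. By Lemma 2.1 and (5), its scaled vector $v^f$ satisfies

$$\|(v^f)^2-e\|_F\le\|v^2-d^2-e\|_F\le\tfrac2{15}+\tfrac19<\tfrac14 .$$

Therefore $\lambda_{\min}(v^f)>\frac12$, and the proximity is at most $\|(v^f)^2-e\|_F/(2\lambda_{\min}(v^f))<\frac14$. Lemma 2.3 completes the induction. □

**Lemma 3.2.** In every iteration with $t^+<1$, we have $\operatorname{dist}(x(t),x(t^+))\ge\frac17$.

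*Proof.* Let $w$ and $v$ belong to the iterate at the start of the iteration, and put $z=P(w)^{-1/2}x(t)$. The iterate and the center satisfy the same linear constraints, so $\langle v-z,v-z^{-1}\rangle=0$. Equivalently,

$$\langle v,\,z+z^{-1}-2e\rangle=\|v-e\|_F^2 .$$

The element $z+z^{-1}-2e$ lies in $\mathcal K$, and its trace is at least $\|\log z\|_F^2$. Hence (5) gives

$$\operatorname{dist}(w,x(t))\le\frac{\|v-e\|_F}{\sqrt{\lambda_{\min}(v)}}\le\frac1{\sqrt{210}}<0.07 .$$

Next write $P(w)^{-1/2}x(t^+)=\exp\zeta$. The same orthogonality at $t^+$ reads

$$\langle v+d-\exp\zeta,\ v-d-\exp(-\zeta)\rangle=0,$$

that is, $\|d-\sinh\zeta\|_F=\|v-\cosh\zeta\|_F$. Since $t^+<1$, we have $\|d\|_F=\frac13$. Applying $\|\zeta^k\|_F\le\|\zeta\|_F^k$ to the power series, we obtain

$$\tfrac13\le\|\sinh\zeta\|_F+\|\cosh\zeta-e\|_F+\|v-e\|_F\le\exp(\|\zeta\|_F)-1+\tfrac1{15}.$$

Thus $\operatorname{dist}(w,x(t^+))=\|\zeta\|_F\ge\log\frac{19}{15}>0.23$. The triangle inequality proves the lemma. □

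### 3.2. An upper bound for the length of the path

The speed of $x(t)$ depends on $\mathcal L$. A weighted integral of its square does not.

**Lemma 3.3.** We have

$$\int_0^1\ell(t)\,\|\dot x(t)\|_{x(t)}^2\,dt=\Psi(\hat x)+\rho\Psi(\hat s).\tag{6}$$

Consequently, the Riemannian length of the curve $x(t)$ is at most

$$\Lambda(\rho):=\Big(\big(\Psi(\hat x)+\rho\Psi(\hat s)\big)\frac{\log\rho}{\rho-1}\Big)^{1/2},$$

where $\Lambda(1)=\sqrt h$.

*Proof.* Put $\sigma(t)=\ell(t)x(t)^{-1}$, $a=\hat x-e$ and $a'=\rho\hat s-e$. Then $a=x(1)-x(0)$ and $a'=\sigma(1)-\sigma(0)$. Differentiating (4) gives $\dot x-a\in\mathcal L$ and $\dot\sigma-a'\in\mathcal L^\perp$. Hence

$$\langle\dot x,\dot\sigma\rangle=\langle\dot x,a'\rangle+\langle a,\dot\sigma\rangle-\langle a,a'\rangle ,$$

and integration yields

$$\int_0^1\langle\dot x,\dot\sigma\rangle\,dt=\langle a,a'\rangle=(r-\operatorname{tr}\hat x)+\rho(r-\operatorname{tr}\hat s).$$

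On the other hand, $\dot\sigma=(\rho-1)x^{-1}-\ell P(x)^{-1}\dot x$, so

$$\int_0^1\langle\dot x,\dot\sigma\rangle\,dt=(\rho-1)\log\det\hat x-\int_0^1\ell\,\|\dot x\|_x^2\,dt .$$

Comparing the two expressions and using $\log\det\hat s=-\log\det\hat x$, we get (6). The length bound follows from the Cauchy–Schwarz inequality and $\int_0^1dt/\ell(t)=\log\rho/(\rho-1)$. □

### 3.3. Complexity

A good value of $\rho$ balances the two terms in (6). Since they are unknown, we use the following *search schedule*. In stage $k=0,1,2,\dots$, for each integer $j$, run Algorithm 1 from the start with $\rho=\exp(j)$ for at most $\lfloor2^k/(1+|j|)^2\rfloor$ iterations. Stop as soon as one run terminates. Stage $k$ contains fewer than $3\cdot2^k$ iterations.

**Theorem 3.4.** Let $\mathcal K$ be any symmetric cone, and let (SP) and (SD) be strictly feasible.

(i) Algorithm 1 solves the recentering problem in at most $1+7\Lambda(\rho)$ iterations, each using three NT systems. For $\rho=1$ this bound is $1+7\sqrt h$.

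(ii) The search schedule solves it with

$$O\Big(\big[(1+\Psi(\hat x))(1+\Psi(\hat s))\big]^{1/4}\Big)$$

NT systems, and this is $O(\exp(D/4))$. The constants are absolute.

*Proof.* By Lemma 3.2, each iteration except the last covers an arc of $x(t)$ of length at least $\frac17$. These arcs correspond to nonoverlapping parameter intervals. So (i) follows from Lemmas 3.1 and 3.3.

For (ii), let $U=1+\Psi(\hat x)$ and $W=1+\Psi(\hat s)$, and let $j$ be an integer nearest to $\log(U/W)$. Put $\chi_j=(j/2)/\sinh(j/2)$, with $\chi_0=1$. Then

$$\Lambda(\exp j)^2\le\big(U\exp(-j/2)+W\exp(j/2)\big)\chi_j\le3\sqrt{UW}\,\chi_j .$$

The schedule stops no later than the first stage with $2^k\ge(1+|j|)^2(1+7\Lambda(\exp j))$. The numbers $(1+|j|)^2\sqrt{\chi_j}$ are bounded. Also $|j|\le\frac12+\log(UW)$, so $(1+|j|)^2=O((UW)^{1/4})$. The total number of iterations is therefore $O((UW)^{1/4})$.

It remains to bound $UW$. Let $a_+$ and $a_-$ be the norms of the positive and negative parts of $\log\hat x$. Then $a_+^2+a_-^2=D^2/2$, and hence $a_++a_-\le D$. An eigenvalue $\zeta$ of $\log\hat x$ contributes $\exp\zeta-1-\zeta$ to $\Psi(\hat x)$. By the power series, the positive eigenvalues together contribute at most $\exp(a_+)-1$. Each negative one contributes at most $\zeta^2/2$. Thus $U\le\exp(a_+)+D^2/4$, and likewise $W\le\exp(a_-)+D^2/4$. It follows that

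$$UW\le\exp(D)+\tfrac12D^2\exp(D/\sqrt2)+\tfrac1{16}D^4=O(\exp D).\qquad\square$$

**Remark 3.5.** With equal rates, the path can be much longer than $\exp(D/4)$. Let $M\ge20$ be an integer, and take

$$\mathcal K=\mathbb R_+^{M+1},\qquad \bar x=\hat x=(1+M,1,\dots,1),\qquad c=\hat x^{-1},\qquad \mathcal L=\mathbb R\,(M,1,\dots,1).$$

For $\rho=1$, (4) gives $x(\frac12)=(1+M(\frac12-u),1-u,\dots,1-u)$, where

$$\frac1{1+M(\frac12-u)}+\frac1{1-u}=\frac32+\frac1{2(1+M)} .$$

If $u\le\frac14$, the left side is at most $\frac16+\frac43=\frac32$. So $u>\frac14$, and the path has length at least $\sqrt M\log\frac43$. Since $D=\sqrt2\log(1+M)$, this is of order $\exp(D/\sqrt8)$.

**Remark 3.6.** Changes in one direction are cheap. If $\hat x\succeq_{\mathcal K}e$ and $\rho=\exp(D)$, then $\Psi(\hat x)\le\rho D^2/4$ and $\Psi(\hat s)\le D^2/4$. Hence $\Lambda(\rho)^2\le\frac12D^2(1+D)$. The case $\hat x\preceq_{\mathcal K}e$ is symmetric, with $\rho=\exp(-D)$. In particular, if only one eigenvalue of the center moves, a suitable $\rho$ gives $O(1+D^{3/2})$ iterations. We now show that two eigenvalues are enough for the worst case.

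## 4. ANALYSIS OF ARBITRARY NEWTON SYSTEMS

We answer the systems posed by a method without fixing $\mathcal L$. Instead we maintain orthogonal subspaces $\mathcal X$ and $\mathcal S$, and commit only to

$$\mathcal X\subseteq\mathcal L\subseteq\mathcal S^\perp.\tag{7}$$

If $g\in H\mathcal X+\mathcal S$, then the system $(H,g)$ has the same answer for every $\mathcal L$ satisfying (7).

### 4.1. Answering one system

The first lemma shows that a system can be settled by adding one vector to each subspace. Each of these vectors has a large positive and a large negative coordinate.

**Lemma 4.1.** Let $\mathcal X\perp\mathcal S$ be subspaces of $V$, and let $(H,g)$ be a Newton system. Let $E_1,\dots,E_n$, with $n\ge10^4$, be orthonormal elements whose projections onto $\mathcal X+\mathcal S$ have norm at most $\frac1{25}$. Then there are $p,q\in(\mathcal X+\mathcal S)^\perp$ with

$$\langle p,q\rangle=0,\qquad \|p\|_F,\|q\|_F\le2,\qquad g\in H(\mathcal X+\mathbb Rp)+\mathcal S+\mathbb Rq,$$

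and four distinct indices $i^+,i^-,j^+,j^-$ with

$$\pm\langle q,E_{i^\pm}\rangle\ge\tfrac14,\qquad \pm\langle p,E_{j^\pm}\rangle\ge\tfrac14 .$$

*Proof.* Let $\Pi$ be the orthogonal projection onto $\mathcal Z=(\mathcal X+\mathcal S)^\perp$. For $p\in\mathcal Z$ there is a unique $p'\in p+\mathcal X$ with $Hp'\perp\mathcal X$. Define $\bar Hp=\Pi Hp'$. This is a linear map on $\mathcal Z$, and

$$\langle p,\bar Hp\rangle=\langle p',Hp'\rangle>0\quad(p\ne0),\qquad \bar Hp\in Hp+H\mathcal X+\mathcal S .$$

Similarly, there is $\bar g\in\mathcal Z$ with $\bar g\in g+H\mathcal X+\mathcal S$. The required inclusion for $g$ therefore holds as soon as $\bar g\in\mathbb R\bar Hp+\mathbb Rq$. If $\bar g=0$, it holds for all $p,q$. In that case we replace $\bar g$ by an arbitrary nonzero element of $\mathcal Z$.

For $\tau>0$, put $R=(I+\tau\bar H)^{-1}\Pi$ and $R_{ij}=\langle E_i,RE_j\rangle$. The operator norm of $R$ is at most one. As $\tau\to0$, each $R_{ii}$ tends to $\|\Pi E_i\|_F^2>\frac12$. As $\tau\to\infty$, it tends to zero. By continuity, we can fix $\tau$ so that the $\lceil n/2\rceil$-th largest $R_{ii}$ equals $\frac12$. Then at least $5000$ indices have $R_{ii}\ge\frac12$, and at least $5000$ have $R_{ii}\le\frac12$.

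Let $a=R\bar g/\|R\bar g\|_F$. We select distinct indices, $j^+,j^-$ from the first group and $i^+,i^-$ from the second, such that

$$|\langle a,E_i\rangle|\le\tfrac1{25},\qquad |R_{ij}|\le\tfrac1{25}\qquad\text{for all selected }i\ne j .$$

This can be done one index at a time. The first condition excludes at most $625$ indices. The rows and columns of $(R_{ij})$ have norm at most one, so each selected index excludes itself and at most $1250$ others. Finally, $625+3\cdot1251<5000$.

Set $\varsigma_{j^\pm}=\pm1$, $\varsigma_{i^\pm}=\mp1$, and $f=\Pi\sum_i\varsigma_iE_i$, where the sum runs over the selected indices. Then $\|f\|_F\le2$, and $|\langle f,E_i\rangle-\varsigma_i|\le\frac4{625}$ for selected $i$. In particular, $f\neq0$. For $\gamma\ge0$, let

$$p=Rf+\gamma a,\qquad q=p-f,\qquad\text{so that}\qquad \tau\bar Hp+q=\frac{\gamma\,\bar g}{\|R\bar g\|_F}.$$

At $\gamma=0$ we have $\langle p,q\rangle=-\tau\langle p,\bar Hp\rangle<0$, while $\langle p,q\rangle>0$ for large $\gamma$. Choose $\gamma>0$ with $\langle p,q\rangle=0$. Then $\bar g\in\mathbb R\bar Hp+\mathbb Rq$, and $\|p\|_F^2+\|q\|_F^2=\|f\|_F^2\le4$.

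Both $Rf$ and $p$ lie in the ball $\{u:\langle u,u-f\rangle\le0\}$, whose diameter is $\|f\|_F$. Hence $\gamma\le2$. For each selected $i$, we conclude that

$$|\langle p,E_i\rangle-\varsigma_iR_{ii}|\le\tfrac3{25}+\tfrac2{25}=\tfrac15,\qquad |\langle q,E_i\rangle+\varsigma_i(1-R_{ii})|\le\tfrac15+\tfrac4{625}<\tfrac14 .$$

The four stated inequalities follow. □

### 4.2. Answering a sequence of systems

From now on, $V$ is the space of real symmetric $r\times r$ matrices and $\mathcal K$ is the positive semidefinite cone. We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^r$. Fix an integer $T\ge1$, a real number $M$ and a unit vector $u_0\in\mathbb R^r$, with

$$10^6T^2\le M\le r,\qquad h_M:=\frac{2M^2}{1+M},\qquad F:=\sqrt{h_M}\,u_0u_0^T.\tag{8}$$

We perform rounds $k=1,\dots,T+1$. Round $k\le T$ answers the $k$-th system, which may depend on the earlier answers. Round $T+1$ treats an arbitrary dummy system. Each round produces two matrices $p_k,q_k$ and four unit vectors $u_k^\pm,z_k^\pm$, called *pivots*. The pivots of all rounds, together with $u_0$, will be orthonormal. Put

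$$\mathcal X_k=\operatorname{span}\{p_1,\dots,p_k\},\qquad\mathcal S_k=\operatorname{span}\{q_1,\dots,q_k\}.$$

In round $k$, let $G_k$ be the symmetric matrix that multiplies the earlier pivots $u_l^\pm$ by $M^{1/4}$, multiplies the earlier pivots $z_l^\pm$ by $M^{-1/4}$, and fixes the orthogonal complement of these pivots. By induction, $\mathcal X_{k-1}\perp\mathcal S_{k-1}$. So the scaled subspaces

$$\tilde{\mathcal X}=G_k^{-1}\mathcal X_{k-1}G_k^{-1},\qquad \tilde{\mathcal S}=G_k\mathcal S_{k-1}G_k$$

are orthogonal as well.

Consider the vectors orthogonal to $u_0$, to every earlier pivot $u$, and to $p_lu$ and $q_lu$ for all such $u$ and all $l<k$. They form a subspace of codimension at most $1+4T+8T^2\le13T^2$. Take an orthonormal basis of this subspace. Keep those basis vectors $z$ for which the projection of $zz^T$ onto $\tilde{\mathcal X}+\tilde{\mathcal S}$ has norm at most $\frac1{25}$, and

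$$\sum_{l<k}\big(|z^Tp_lz|+|z^Tq_lz|\big)\le\tfrac1{16}.\tag{9}$$

We count the discarded vectors. The matrices $zz^T$ are orthonormal and $\dim(\tilde{\mathcal X}+\tilde{\mathcal S})\le2T$, so the first test discards at most $1250T$ vectors. For $l<k$ we have $G_lz=z$. Hence (10) below, applied to round $l$, gives $\sum_z(z^Tp_lz)^2\le4$ and $\sum_z(z^Tq_lz)^2\le4$. The left sides of (9) thus form a vector of Euclidean norm at most $4T$, and the second test discards at most $4096T^2$ vectors. By (8), more than $10^4$ vectors remain.

Let $(H,g)$ be the system of round $k$. Apply Lemma 4.1 to $\tilde{\mathcal X}$, $\tilde{\mathcal S}$, the remaining matrices $zz^T$, and the Newton system

$$\tilde H(\cdot)=G_k\,H(G_k\cdot G_k)\,G_k,\qquad\tilde g=G_kgG_k .$$

If the lemma returns $p,q$, set $p_k=G_kpG_k$ and $q_k=G_k^{-1}qG_k^{-1}$. Let $u_k^\pm$ and $z_k^\pm$ be the basis vectors with indices $i^\pm$ and $j^\pm$, respectively. Then $\mathcal X_k\perp\mathcal S_k$ and $g\in H\mathcal X_k+\mathcal S_k$, which determines the answer. Moreover,

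$$\|G_k^{-1}p_kG_k^{-1}\|_F\le2,\qquad\|G_kq_kG_k\|_F\le2,\tag{10}$$

$$\pm(u_k^\pm)^Tq_ku_k^\pm\ge\tfrac14,\qquad\pm(z_k^\pm)^Tp_kz_k^\pm\ge\tfrac14.\tag{11}$$

Finally, put $\mathcal X=\mathcal X_T$ and $\mathcal S=\mathcal S_T$. Every $\mathcal L$ satisfying (7) produces the $T$ answers given.

### 4.3. Fitting a rank-two change of the center

A center consistent with the answers must satisfy $2T$ linear equations. By (11), each equation can be corrected by placing weight on a pivot. Placing these weights separately would change up to $2T$ eigenvalues. The next lemma merges them into two vectors.

**Lemma 4.2.** For every $\kappa\in[0,1/M]$, there are $\alpha,\beta\in\mathbb R^r$ such that $u_0,\alpha,\beta$ are mutually orthogonal, $\|\alpha\|^2=\|\beta\|^2=M$, and

$$F+\alpha\alpha^T-\kappa\beta\beta^T\in\mathcal S^\perp,\qquad F+\beta\beta^T-\kappa\alpha\alpha^T\in\mathcal X^\perp.\tag{12}$$

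*Proof.* Let $\mathcal B=\{\xi\in\mathbb R^T:\|\xi\|_1\le M\}$. For $\xi\in\mathcal B$, define $\alpha=\alpha_1+\dots+\alpha_{T+1}$ by

$$\alpha_k=\begin{cases}\sqrt{\xi_k}\,u_k^+,&\xi_k\ge0,\\ \sqrt{-\xi_k}\,u_k^-,&\xi_k<0,\end{cases}\quad(k\le T),\qquad \alpha_{T+1}=\sqrt{M-\|\xi\|_1}\;u_{T+1}^+ .$$

Define $\beta$ from $\eta\in\mathcal B$ in the same way, using the pivots $z_k^\pm$. These vectors depend continuously on $(\xi,\eta)$ and have the required norms and orthogonality.

For $k\le T$, write

$$\langle q_k,\,F+\alpha\alpha^T-\kappa\beta\beta^T\rangle=\varphi_k(\xi_k)+\omega_k(\xi,\eta),\qquad\varphi_k(\xi_k):=\alpha_k^Tq_k\alpha_k .$$

By (11), $\varphi_k$ extends to an increasing piecewise linear bijection of $\mathbb R$ with $|\varphi_k(t)|\ge|t|/4$. We now estimate the continuous remainder $\omega_k$.

If $l>k$ and $l>l'$, then $\alpha_l^Tq_k\alpha_{l'}=0$ by the choice of the pivots in round $l$. With $\alpha_{<k}=\sum_{l<k}\alpha_l$, this gives

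$$\omega_k=\langle q_k,F\rangle-\kappa\beta^Tq_k\beta+\alpha_{<k}^Tq_k\alpha_{<k}+2\alpha_k^Tq_k\alpha_{<k}+\sum_{l>k}\alpha_l^Tq_k\alpha_l .$$

By (10), $|u^Tq_kz|\le2\|G_k^{-1}u\|\,\|G_k^{-1}z\|$ for all $u,z\in\mathbb R^r$. The matrix $G_k$ fixes $u_0$ and $\alpha_k$, and

$$\|G_k^{-1}\alpha_{<k}\|\le M^{1/4},\qquad\|G_k^{-1}\beta\|\le M^{3/4}.$$

So the first three terms of $\omega_k$ are at most $3\sqrt M$, $2\sqrt M$ and $2\sqrt M$ in absolute value. The fourth is at most

$$4M^{1/4}\sqrt{|\xi_k|}\le\tfrac18|\xi_k|+32\sqrt M .$$

For the last term, (9) yields

$$\sum_{k=1}^T\sum_{l>k}|\alpha_l^Tq_k\alpha_l|\le\frac1{16}\sum_{l=1}^{T+1}\|\alpha_l\|^2=\frac M{16}.$$

Define $\xi'_k=\varphi_k^{-1}(-\omega_k(\xi,\eta))$. Since $T\le\sqrt M/1000$, we obtain

$$\|\xi'\|_1\le4\sum_{k=1}^T|\omega_k|\le4\Big(39T\sqrt M+\frac M8+\frac M{16}\Big)\le M .$$

Define $\eta'\in\mathcal B$ symmetrically, by exchanging $\alpha$ with $\beta$, $q_k$ with $p_k$, and $G_k^{-1}$ with $G_k$. The map $(\xi,\eta)\mapsto(\xi',\eta')$ is continuous and sends the compact convex set $\mathcal B\times\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, and at that point (12) holds. □

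### 4.4. Complexity

For every $\mathcal L$, the pair $(e,e)$ is the center of the problem with data $\bar x=c=e$. We perturb these data by the rank-one matrix $F$.

**Theorem 4.3.** Let $N\ge0$ be an integer, and let $10^6(N+2)^2\le M\le r$. Let $\mathcal K$ be the cone of positive semidefinite matrices of order $r$, and let $m$ be an integer with $\sqrt M\le m\le\dim V-\sqrt M$. Put $\bar x=c=e-F$, with $F$ as in (8). Consider any deterministic Newton-system method that solves at most $N$ systems and returns $x,s\in\mathcal K$. Then there is a subspace $\mathcal L$ of codimension $m$ with the following properties.

(i) (SP) and (SD) are strictly feasible. The center $\hat x$ has eigenvalues $1+M$ and $(1+M)^{-1}$, and all its other eigenvalues equal one. Thus $D=2\log(1+M)$ and $h=h_M<2M$.

(ii) The Frobenius distances from $x$ to $\bar x+\mathcal L$ and from $s$ to $c+\mathcal L^\perp$ are both at least $\frac12$.

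(iii) The method receives the same inputs and answers on a problem for which (SP) is infeasible, and on a problem for which (SD) is infeasible.

*Proof.* We may assume that the method solves exactly $N$ systems. After it has chosen its output, we append the systems $(I,x-\bar x)$ and $(I,s-c)$, where $I$ is the identity map. We answer all $T=N+2$ systems as in Section 4.2. For every $\mathcal L$ satisfying (7), the method returns the same $x$ and $s$. The last two answers determine the two distances in (ii), so these distances are also the same for all such $\mathcal L$.

Apply Lemma 4.2 with $\kappa=1/(1+M)$, and put

$$\hat x=e+\alpha\alpha^T-\kappa\beta\beta^T,\qquad\hat s=e+\beta\beta^T-\kappa\alpha\alpha^T .$$

Then $\hat x$ has the eigenvalues stated in (i), and $\hat s=\hat x^{-1}$. By (12), $\hat x-\bar x\perp\mathcal S$ and $\hat s-c\perp\mathcal X$. Furthermore,

$$\langle\hat x-\bar x,\ \hat s-c\rangle=h_M-2\kappa M^2=0 .$$

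Hence $\mathcal X+\mathbb R(\hat x-\bar x)$ and $\mathcal S+\mathbb R(\hat s-c)$ are orthogonal subspaces, each of dimension at most $T+1\le\sqrt M$. Choose $\mathcal L$ of codimension $m$ that contains the first and is orthogonal to the second. It satisfies (7), and $(\hat x,\hat s)$ is the center of the resulting problem. This proves (i).

Now apply Lemma 4.2 with $\kappa=0$, and call the resulting vectors $\alpha',\beta'$. The matrix $Y=F+\beta'\beta'^T$ is positive semidefinite and orthogonal to $\mathcal X$. So there is a subspace $\mathcal L'$ of codimension $m$ that satisfies (7) and is orthogonal to $Y$. Since $2M-2\le h_M\le2M$, we have

$$-\langle Y,\bar x\rangle=h_M-\sqrt{h_M}-M\ge M-2-\sqrt{2M},\qquad\|Y\|_F=\sqrt{M^2+h_M}\le M+1 .$$

Consequently, the distance from any $u\in\mathcal K$ to $\bar x+\mathcal L'$ is at least

$$\frac{\langle Y,u-\bar x\rangle}{\|Y\|_F}\ge\frac{M-2-\sqrt{2M}}{M+1}\ge\frac12 .$$

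Thus (SP) is infeasible for $\mathcal L'$. The distance of the output $x$ is the same for $\mathcal L$ as for $\mathcal L'$. This proves the primal parts of (ii) and (iii).

For the dual parts, use $Y'=F+\alpha'\alpha'^T\in\mathcal S^\perp$ and a subspace $\mathcal L''$ of codimension $m$ that satisfies (7) and contains $Y'$. The same computation shows that $\mathcal K$ has distance at least $\frac12$ from $c+\mathcal L''^\perp$. □

**Remark 4.4.** Access to the dual multipliers would not help. Take the rows of $A$ to be an orthonormal basis of $\mathcal L^\perp$ that begins with the Gram–Schmidt orthonormalization of the successive answers $q$. The multipliers $Aq$ are then functions of the answers already received. The vector $b=A\bar x$ is the multiplier of one additional system, $(I,\bar x)$. For this $A$, the distances in (ii) are the residual norms $\|b-Ax\|$ and $\min_y\|c-A^Ty-s\|_F$.

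Let $C(D,r)$ be the least $N$ for which some deterministic Newton-system method solves the recentering problem with at most $N$ systems, on all strictly feasible SDO problems of order $r$ whose center is within distance $D$ of the start. The method may depend on $D$ and $r$. Combining the two bounds gives our main result.

**Theorem 4.5.** There is an absolute constant $C_0$ such that, for all $D\ge0$ and $r\ge1$,

$$10^{-3}\sqrt{\min\{r,\ \exp(D/2)-1\}}-2\ \le\ C(D,r)\ \le\ C_0\exp(D/4).$$

In particular, $C(D,r)=\Theta(\exp(D/4))$ as $D\to\infty$, uniformly in $r\ge\exp(D/2)$.

*Proof.* The upper bound is Theorem 3.4(ii). For the lower bound, put $M=\min\{r,\exp(D/2)-1\}$. If $0\le N\le10^{-3}\sqrt M-2$, then Theorem 4.3 applies. For any method with $N$ systems, it gives a problem with center at distance $2\log(1+M)\le D$ on which the method fails. □

## 5. CONCLUSIONS

We determined the rank-free cost of a warm start for deterministic Newton-system methods. It is $\Theta(\exp(D/4))$ in terms of the Riemannian distance. By Theorems 3.4(i) and 4.3, it is $\Theta(\sqrt h)$ in terms of the divergence, for large $h$. Both orders are attained on every symmetric cone by full NT steps with the feasibility direction $d_x+d_s=0$ of [9]. Within this model, no other search direction improves them on semidefinite cones of large order. Hence neither a short geodesic nor a low-rank change of the center guarantees a cheap reoptimization.

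We have not determined whether randomization lowers the exponent. We also leave open the exact order of $C(D,r)$ when $D$ is much larger than $\log r$.

## REFERENCES

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig: Log-barrier interior point methods are not strongly polynomial. SIAM J. Appl. Algebra Geom. *2* (2018), 1, 140–178.

[2] A. Deza, E. Nematollahi, and T. Terlaky: How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. Math. Program. *113* (2008), 1–14.

[3] P. Dvurechensky and Y. Nesterov: Global performance guarantees of second-order methods for unconstrained convex minimization. CORE Discussion Paper, Université catholique de Louvain 2018.

[4] J. Faraut and A. Korányi: Analysis on Symmetric Cones. Oxford University Press, New York 1994.

[5] L. Faybusovich: Linear systems in Jordan algebras and primal-dual interior-point algorithms. J. Comput. Appl. Math. *86* (1997), 149–175.

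[6] G. Gu, M. Zangiabadi, and C. Roos: Full Nesterov–Todd step infeasible interior-point method for symmetric optimization. European J. Oper. Res. *214* (2011), 3, 473–484.

[7] K. Harish: Warm-start interior-point methods for online second-order cone programming. arXiv:2607.24778 (2026).

[8] S. Jiang, R. Kyng, and G. Zöcklein: Solving linear programs in truly matrix multiplication time. arXiv:2612.24403 (2026).

[9] B. Kheirfam and N. Mahdavi-Amiri: New complexity analysis of a full Nesterov–Todd step infeasible interior-point algorithm for symmetric optimization. Kybernetika *49* (2013), 6, 883–896.

[10] H. Mansouri and C. Roos: Simplified $O(nL)$ infeasible interior-point algorithm for linear optimization using full-Newton steps. Optim. Methods Softw. *22* (2007), 3, 519–530.

[11] A. S. Nemirovsky: Information-based complexity of linear operator equations. J. Complexity *8* (1992), 2, 153–175.

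[12] Y. Nesterov and A. Nemirovski: Primal central paths and Riemannian distances for convex sets. Found. Comput. Math. *8* (2008), 5, 533–560.

[13] Y. E. Nesterov and M. J. Todd: Self-scaled barriers and interior-point methods for convex programming. Math. Oper. Res. *22* (1997), 1, 1–42.

[14] Y. E. Nesterov and M. J. Todd: On the Riemannian geometry defined by self-concordant barriers and interior-point methods. Found. Comput. Math. *2* (2002), 4, 333–361.

[15] F. Permenter: A geodesic interior-point method for linear optimization over symmetric cones. SIAM J. Optim. *33* (2023); arXiv:2008.08047.

[16] C. Roos: A full-Newton step $O(n)$ infeasible interior-point algorithm for linear optimization. SIAM J. Optim. *16* (2006), 4, 1110–1136.

[17] S. H. Schmieta and F. Alizadeh: Extension of primal-dual interior point algorithms to symmetric cones. Math. Program. *96* (2003), 3, 409–438.

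[18] E. A. Yildirim and M. J. Todd: Sensitivity analysis in linear programming and semidefinite programming using interior-point methods. Math. Program. *90* (2001), 2, 229–261.

[19] E. A. Yildirim and S. J. Wright: Warm-start strategies in interior-point methods for linear programming. SIAM J. Optim. *12* (2002), 3, 782–810.
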